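# Secure Distributed Storage With an Unknown File Distribution: Storage–Randomness Trade-Off and the Limits of Linear Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-bit file is stored in fixed-length shares on $T$ servers. Any $\tau$ servers must recover it, and any $\tau-1$ servers may learn at most a fraction $\alpha$ of its entropy, as measured by mutual information. The optimal storage and encoder randomness are known for uniform files. We ask what the same guarantee costs when one encoder must provide it for every file distribution of entropy at least $hn$. For all $T$, $\tau$, $\alpha<1$ and $h\in[0,1]$, we determine the asymptotic region of storage and randomness rates in closed form. It is a finite union of quadrants and need not be convex. When $\tau=T$ and all distributions are allowed, leakage saves no storage, and the optimal randomness rate is $\lceil T(1-\alpha)\rceil-1$, whereas linear encoders need $T-1$. For smaller coalitions, we determine the minimal storage, the region of linear encoders and, when $\tau=T$, the full region as a finite-dimensional allocation problem.

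## I. Introduction

Perfect secret sharing [1] requires shares as long as the secret. Chou and Kliewer [2] determined how much is saved when colluding servers may learn a fraction $\alpha$ of the entropy of a uniform file. If all $T$ servers decode and any $T-1$ may collude, then for $\alpha<1-1/T$ each server needs $1-\alpha$ bits of storage per file bit, and the encoder needs $T(1-\alpha)-1$ random bits per file bit. One XOR-based scheme attains both values. They later treated arbitrary reconstruction and collusion thresholds [3], where again one linear scheme minimizes both resources.

The guarantee $I(F;M_{\mathcal S})\le\alpha H(F)$, where $M_{\mathcal S}$ denotes the shares of a coalition, depends on the distribution of the file $F$. That distribution describes what the adversary already knows, and the designer rarely has access to it. For instance, the scheme of [2] stores some parts of the file unencrypted. If these are the only parts that the adversary does not know, then all of the entropy leaks. We therefore ask: *what does the guarantee cost if it must hold for every distribution of entropy at least $hn$?*

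As an illustration, take $T=3$ and $\alpha=1/3$. Choose one server at random and leave it empty. Store
$$K\qquad\text{and}\qquad F\oplus K$$
on the other two, where $K$ is a uniform $n$-bit key. A given pair of servers learns $F$ with probability $1/3$ and learns nothing otherwise, so the leakage is $H(F)/3$ for every distribution. Our results show that, when all distributions are allowed, the share size $n$ and the key length $n$ are both asymptotically optimal. They also show that a linear encoder needs about $2n$ random bits.

Our main result is the exact storage–randomness region when any $\tau$ servers decode and any $\tau-1$ collude, for every entropy floor $h$. The case $h=1$ recovers [2] and the corresponding case of [3]. For $0<h<1$, storage and randomness can be in conflict, the region can be non-convex, and linear encoders can be strictly suboptimal. The converse has two steps. First, we show that a scheme that is private for all affine file distributions yields a polymatroid obeying a non-convex constraint. Second, we optimize over these polymatroids by proving a weighted inequality for set families.

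The closest works are [2], [3]. For perfect schemes our question does not arise, since perfect privacy depends only on the support of the secret [4]. Entropy floors are familiar from entropically secure encryption [5], [6], which hides each function of the message rather than bounding the leaked fraction of its entropy. Our schemes are classical polynomial ramp schemes [1], [7], [8], with unequal shares placed at random. The converse uses standard random-binning and information-spectrum estimates [9]. It also uses a chain-rule argument in the spirit of the independent sequences of Blundo, De Santis and Vaccaro [10]. The unweighted case of our inequality for set families follows from Bollobás's set-pairs theorem [11].

Section II defines the model and Section III states the results. Section IV describes the coding scheme, and Section V concludes. All proofs are in the appendices.

## II. Problem statement

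*Notation:* Logarithms are binary, $[a]^+\triangleq\max(a,0)$, and $[\![a,b]\!]$ is the set of integers from $a$ to $b$. For a vector $x$, let $x(\mathcal S)\triangleq\sum_{t\in\mathcal S}x_t$.

Fix integers $1\le z<\tau\le T$ and let $\mathcal T\triangleq[\![1,T]\!]$. The letter $\mathcal Z$ always denotes a $z$-subset of $\mathcal T$, and $\mathcal B$ a $\tau$-subset. We write $\operatorname{avg}_{\mathcal Z}$ for the average over all $z$-subsets.

**Definition 1.** An $(n,\lambda_n,\rho_n)$ coding scheme is a map $(F,R)\mapsto(M_t)_{t\in\mathcal T}$ with the following properties.

- The file $F$ has $n$ bits and each share $M_t$ has $\lambda_n$ bits. The sequence $R$ consists of $\rho_n$ uniform bits independent of $F$.
- For every $\mathcal B$, some decoder recovers $F$ from $M_{\mathcal B}\triangleq(M_t)_{t\in\mathcal B}$ for all values of $(F,R)$.

The scheme is *linear* if the map is $\mathbb F_2$-linear in $(F,R)$, i.e., if it is a fixed circuit of XOR gates.

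**Definition 2.** Let $\alpha\in[0,1)$ and $h\in[0,1]$. A sequence of schemes is *$(\alpha,h)$-private* if $\limsup_{n\to\infty}\alpha_n\le\alpha$, where
$$\alpha_n\triangleq\sup_{P_F:\ H(F)\ge hn,\ H(F)>0}\ \max_{\mathcal Z}\ \frac{I(F;M_{\mathcal Z})}{H(F)}. \tag{1}$$
The region $\mathcal R(\alpha,h)$ is the closure of the set of pairs $(\lambda,\rho)\in\mathbb R_+^2$ for which such a sequence exists with $\limsup\lambda_n/n\le\lambda$ and $\limsup\rho_n/n\le\rho$. The region $\mathcal R_{\rm lin}(\alpha,h)$ is defined in the same way using linear schemes.

For $h=1$ only the uniform distribution is admissible, and for $h=0$ all distributions are. As in [2], [3], lengths are fixed, the coalition does not depend on $R$, and leakage is an average over $(F,R)$. In particular, (1) does not bound the leakage for each value of $R$.

## III. Main results

For $s\in[\![1,\tau]\!]$, define
$$p_s\triangleq\binom{T-\tau+s}{s-1}\Big/\binom{T}{\tau-1},\qquad d_s\triangleq 1-h+\frac{h(1-\alpha)}{p_s}.$$
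Note that $p_s$ increases to $p_\tau=1$, and that $p_s=s/T$ when $\tau=T$.

**Theorem 1 (Storage–randomness region).** *Let $z=\tau-1$. Then $(\lambda,\rho)\in\mathcal R(\alpha,h)$ if and only if there is an $s\in[\![1,\tau]\!]$ such that*
$$p_s\ge1-\alpha,\qquad \lambda\ge\max(d_s,1/\tau),\qquad \rho\ge[s\,d_s-1]^+. \tag{2}$$

For $h=1$, the quadrant $s=\tau$ contains all the others, because $p_s\le s/\tau$. This is the result of [2], [3] for $z=\tau-1$. The next two corollaries describe what changes for $h<1$.

**Corollary 1 (Arbitrary distributions).** *Let $z=\tau-1$ and $s^\star\triangleq\min\{s:p_s\ge1-\alpha\}$. Then*
$$\mathcal R(\alpha,0)=\{(\lambda,\rho):\lambda\ge1,\ \rho\ge s^\star-1\}.$$
*For $\tau=T$, we have $s^\star=\lceil T(1-\alpha)\rceil$. For any $\tau$, the rates $(1,\tau-1)$ of Shamir's perfect scheme are optimal if and only if $\alpha<(T-\tau+1)/T$.*

**Corollary 2 (Non-convexity).** *Let $\tau=T$, $z=T-1$, $0<h<1$ and $\alpha\le1-1/T$. The Pareto-optimal pairs are exactly the $\lfloor\alpha T\rfloor+1$ points*
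$$\Big(1-h+\frac{hT(1-\alpha)}{s},\ \ s(1-h)+hT(1-\alpha)-1\Big),\qquad s\in[\![\lceil T(1-\alpha)\rceil,T]\!].$$
*In particular, the region is not convex if $\alpha\ge1/T$.*

**Theorem 2 (Minimal storage and linear schemes).** *For any $z<\tau\le T$, the least storage rate in $\mathcal R(\alpha,h)$ is*
$$\lambda_0\triangleq\max\Big(\frac{1-\alpha h}{\tau-z},\frac1\tau\Big).$$
*Moreover, $\mathcal R_{\rm lin}(\alpha,h)=\{(\lambda,\rho):\lambda\ge\lambda_0,\ \rho\ge\tau\lambda_0-1\}$.*

Thus linear schemes attain only the quadrant $s=\tau$ of Theorem 1. In the setting of Corollary 2, their least randomness rate exceeds the optimum by $\lfloor\alpha T\rfloor(1-h)$.

For the last theorem and for the proofs, define the non-increasing functions
$$\varphi_h(u)\triangleq\min\Big(1,\frac{[1-u]^+}{h}\Big)\quad(h>0),\qquad \varphi_0(u)\triangleq\mathbf 1\{u<1\}.$$
A coalition that learns at most $[1-u]^+n$ bits learns at most a fraction $\varphi_h(u)$ of the entropy of an admissible file.

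**Theorem 3 (Any coalition size when $\tau=T$).** *Let $\tau=T$. A pair $(\lambda,\rho)\in\mathbb R_+^2$ is in $\mathcal R(\alpha,h)$ if and only if $\lambda\ge1/T$ and there is an $x\in[0,\lambda]^T$ with*
$$x(\mathcal T)\le1+\rho,\qquad \operatorname{avg}_{\mathcal Z}\varphi_h\big(x(\mathcal T\setminus\mathcal Z)\big)\le\alpha. \tag{3}$$

For $h=0$, (3) asks us to distribute a budget $1+\rho$ so that a random set of $T-z$ servers holds at least one unit with probability at least $1-\alpha$. This is the storage allocation problem of [12], which was posed without any privacy constraint. It is equivalent to the fractional Erdős matching problem [13]. A recent inequality of Chi, Sun and Wang [14], which we use nowhere else, then gives the following.

**Corollary 3.** *Let $\tau=T$, $z=T-w$ and $h=0$, with $w$ and $\alpha$ fixed. The least randomness rate $\rho^\star$ in $\mathcal R(\alpha,0)$ satisfies*
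$$\lim_{T\to\infty}\frac{\rho^\star}{T}=\min\Big(1-\alpha^{1/w},\ \frac{(1-\alpha)^{1/w}}{w}\Big).$$

## IV. Coding scheme

### A. Preliminaries

An *allocation* is a pair $(x,D)$ with $x\in\mathbb R_+^T$, $D\ge1$, and $x(\mathcal B)\ge D$ for every $\mathcal B$. All achievability claims follow from one statement.

**Proposition 1.** *If an allocation satisfies*
$$\operatorname{avg}_{\mathcal Z}\varphi_h\big(D-x(\mathcal Z)\big)\le\alpha, \tag{4}$$
*then $(\max_tx_t,\,D-1)\in\mathcal R(\alpha,h)$. If in addition all $x_t$ are equal, then this pair is in $\mathcal R_{\rm lin}(\alpha,h)$.*

We may assume that $(x,D)$ is rational. Indeed, multiplying $(x,D)$ by $1+\epsilon$ makes $D>1$ and strictly increases each positive value of $D-x(\mathcal Z)$. The non-positive values already contribute the maximum, $1$, to (4). We can therefore round $x$ up and $D$ down to sufficiently close rationals, keeping equal entries equal, and retain both (4) and the allocation conditions. Since the regions are closed, we may then let $\epsilon\to0$.

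Choose an integer $a\ge1$ such that $aD$ and all $ax_t$ are integers. Fix a field $\mathbb F_{2^e}$ large enough to contain distinct points $\omega_1,\dots,\omega_{aD}$ and, apart from these, disjoint sets $\Omega_1,\dots,\Omega_T$ with $|\Omega_j|=ax_j$. None of these choices depends on $n$.

### B. Coding scheme

**Step 1.** Pad $F$ with fewer than $ae$ zeros and cut it into $a$ packets in $\mathbb F_{2^e}^m$, where $m\triangleq\lceil n/(ae)\rceil$.

**Step 2.** Draw $a(D-1)$ uniform key packets. Let $P$ be the polynomial of degree less than $aD$, with coefficients in $\mathbb F_{2^e}^m$, whose values at $\omega_1,\dots,\omega_{aD}$ are the file packets followed by the key packets.

**Step 3.** Draw $\lceil\sqrt n\rceil$ further bits and reduce the resulting integer modulo $T!$ to select a permutation $\pi$ of $\mathcal T$. Server $t$ stores $\pi$ and the values of $P$ on $\Omega_{\pi(t)}$, padded with zeros to the common share length. If all $x_t$ are equal, we take $\pi$ to be the identity and do not store it.

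For fixed $\pi$, the evaluations are computed with $O(n)$ XOR operations. The selection of $\pi$ is the only non-linear step.

### C. Examples

**Example 1** ($T=\tau=5$, $z=4$, $\alpha=7/11$). For a uniform file, the scheme of [2] attains the optimal pair $(4/11,9/11)$. For $h=1/2$, there are four Pareto-optimal pairs:
$$\Big(\frac{21}{22},\frac{10}{11}\Big),\quad\Big(\frac{53}{66},\frac{31}{22}\Big),\quad\Big(\frac{8}{11},\frac{21}{11}\Big),\quad\Big(\frac{15}{22},\frac{53}{22}\Big).$$
They are attained by using $s=2,3,4,5$ randomly chosen servers, respectively. For $h=0$, the optimal pair is $(1,1)$ and the best linear pair is $(1,4)$.

**Example 2** ($T=4$, $\tau=3$, $z=2$, $h=0$). Here $(p_1,p_2,p_3)=(1/6,1/2,1)$. For $\alpha=1/2$, it is optimal to leave a random server empty and use a 2-out-of-3 Shamir scheme on the others, which gives $\rho=1$. Every $\alpha<1/2$ requires $\rho\ge2$, as perfect privacy does.

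## V. Concluding remarks

We determined the cost of a relative leakage guarantee against $\tau-1$ servers when only a lower bound on the entropy of the file is known. Each optimal scheme gives small shares to $\tau-s$ random servers and equal, larger shares to the rest. The usual time-sharing argument, which encodes two parts of the file with different schemes, fails because the parts may be dependent and their entropies unbalanced.

The converses use only distributions that are uniform on affine subspaces. The results are therefore unchanged if the floor in (1) is imposed on min-entropy. They also show that a hardest case is a uniform file of which the adversary already knows a linear checksum.

When $z<\tau-1$ and $\tau<T$, we have found the minimal storage and the linear region, but not the full region. Proposition 1 and Proposition 2 below give inner and outer bounds for that case.

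## Appendix A: Reduction to a polymatroid

A *polymatroid* is a non-decreasing submodular function $g:2^{\mathcal T}\to\mathbb R$ with $g(\emptyset)=0$. Define
$$u_g(\mathcal Z)\triangleq\min_{\mathcal B\supset\mathcal Z}\big[g(\mathcal B)-g(\mathcal Z)\big].$$

**Proposition 2.** *If $(\lambda,\rho)\in\mathcal R(\alpha,h)$, then $\lambda\ge1/\tau$ and there is a polymatroid $g$ with*
$$g(\{t\})\le\lambda\ \ \forall t,\qquad g(\mathcal T)\le1+\rho,\qquad \operatorname{avg}_{\mathcal Z}\varphi_h\big(u_g(\mathcal Z)\big)\le\alpha. \tag{5}$$

The polymatroid is obtained from the self-information of one well-chosen realization of the shares, rather than from their entropies.

*Proof.* Decodability gives $\tau\lambda_n\ge n$, so $\lambda\ge1/\tau$. For (5), assume first that $h>0$ and that an $(\alpha,h)$-private sequence has limiting rates at most $(\lambda,\rho)$. Let $F$ be uniform, let $p$ denote the resulting probability mass functions, and define the random variables
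$$\imath(\mathcal S)\triangleq-\log p(M_{\mathcal S}),\qquad U_{\mathcal Z}\triangleq-\log p(F\mid M_{\mathcal Z}).$$

*Step 1: Affine distributions.* Let $k\triangleq\lfloor(1-h)n\rfloor$, and let $G$ be a uniform $k\times n$ binary matrix independent of $(F,R)$. Given any value of $(G,GF)$, the file is uniform on an affine subspace of dimension at least $n-k\ge hn$, and $R$ remains uniform and independent of it. Hence
$$\begin{aligned}(1-\alpha_n)hn&\overset{(a)}\le H(F\mid M_{\mathcal Z},G,GF)\\
&\overset{(b)}=\mathbb E\log\frac{\sum_f p(f\mid M_{\mathcal Z})\mathbf 1\{Gf=GF\}}{p(F\mid M_{\mathcal Z})}\\
&\overset{(c)}\le\mathbb E\log\big(1+2^{U_{\mathcal Z}-k}\big)\\
&\le\mathbb E[U_{\mathcal Z}-k]^++1.\end{aligned}\tag{6}$$
Here $(a)$ applies (1) to each conditional distribution, and $(b)$ uses the independence of $G$ and $(F,M_{\mathcal Z})$. Step $(c)$ is Jensen's inequality over $G$, since $\Pr[Gf=Gf']=2^{-k}$ for $f\ne f'$.

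*Step 2: Pointwise inequalities.* For every realization, $\imath$ is non-decreasing, $\imath(\emptyset)=0$, and
$$\imath(\mathcal T)\le n+\rho_n,\qquad 0\le U_{\mathcal Z}\le\imath(\mathcal B)-\imath(\mathcal Z)\quad\text{for }\mathcal Z\subset\mathcal B. \tag{7}$$
The first bound holds because $(F,R)$ is uniform. The second holds because $M_{\mathcal B}$ determines $(F,M_{\mathcal Z})$, so that $p(M_{\mathcal B})\le p(F,M_{\mathcal Z})$.

Now let $V$ be any of the finitely many variables
$$\imath(\{t\})-\lambda_n,\qquad U_{\mathcal Z}-n,\qquad \imath(\mathcal S\cup\mathcal S')+\imath(\mathcal S\cap\mathcal S')-\imath(\mathcal S)-\imath(\mathcal S'). \tag{8}$$
Then $\mathbb E\,2^V\le1$. For the first two types, this follows by counting the possible values of $M_t$ and of $F$. For the third,
$$\mathbb E\,2^V=\sum_{m_{\mathcal S\cup\mathcal S'}:\ p(m_{\mathcal S\cup\mathcal S'})>0}p(m_{\mathcal S})\,p(m_{\mathcal S'\setminus\mathcal S}\mid m_{\mathcal S\cap\mathcal S'})\le1.$$
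By Markov's inequality, the event $\mathcal E$ that all variables in (8) are at most $\sqrt n$ has probability $1-O(2^{-\sqrt n})$.

*Step 3: Choosing a realization.* By (7), $U_{\mathcal Z}=O(n)$, so the complement of $\mathcal E$ contributes $o(1)$ to the last expectation in (6). Averaging (6) over $\mathcal Z$, we find for every large $n$ a realization in $\mathcal E$ with
$$\operatorname{avg}_{\mathcal Z}[U_{\mathcal Z}-k]^+\ge(1-\alpha)hn-o(n).$$
Along a subsequence of these realizations, $\imath/n$ converges to a function $g$ and each $U_{\mathcal Z}/n$ converges. By (7) and (8), $g$ is a polymatroid with $g(\{t\})\le\lambda$ and $g(\mathcal T)\le1+\rho$. Also, the limit of $U_{\mathcal Z}/n$ is at most $\min(1,u_g(\mathcal Z))$. Therefore
$$\operatorname{avg}_{\mathcal Z}\big[\min(1,u_g(\mathcal Z))-(1-h)\big]^+\ge(1-\alpha)h.$$
Since $[\min(1,u)-(1-h)]^+=h(1-\varphi_h(u))$, this proves (5).

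*Step 4: Limits.* The map $(h,u)\mapsto\varphi_h(u)$ is lower semicontinuous on $[0,1]\times\mathbb R$, and polymatroids with a given bound on $g(\mathcal T)$ form a compact set. Hence the set of triples $(\lambda,\rho,h)$ for which (5) is feasible is closed. This covers the closure in Definition 2. It also covers $h=0$, since $\mathcal R(\alpha,0)\subseteq\mathcal R(\alpha,h)$ for every $h>0$. ∎

## Appendix B: A weighted inequality for set families

Call a sequence of sets $W_1,\dots,W_s$ *expanding* if each $W_i$ has an element outside $\bigcup_{j<i}W_j$. Let $N_s^{w}\triangleq\binom{w+s-1}{w}$.

**Lemma 1.** *Let $\mathcal W$ be a non-empty finite family of $w$-element sets, $w\ge1$, with positive weights $v(W)$. There is an expanding sequence $W_1,\dots,W_s$ in $\mathcal W$, with $s\ge1$, such that*
$$\sum_{W\in\mathcal W}v(W)\le N_s^w\cdot\frac1s\sum_{i=1}^sv(W_i). \tag{9}$$

*Proof.* Call the right side of (9) the *score* of the sequence. We use induction on $w+|\mathcal W|$. If $w=1$, any ordering of $\mathcal W$ is expanding and gives equality.

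Let $w\ge2$. Choose a set $W^\star$ of maximum weight $v^\star$, and an element $t\in W^\star$. Let $Y$ be the total weight of the sets containing $t$, and $X$ that of the other sets. We need a sequence of score at least $X+Y$.

Delete $t$ from the sets containing it and apply the induction hypothesis to them. This gives an expanding sequence of some length $b$ and mean weight $\bar y\le v^\star$, with
$$Y\le N_b^{w-1}\bar y. \tag{10}$$
The sequence remains expanding when $t$ is restored. Since $N_b^w=\frac{w+b-1}{w}N_b^{w-1}$, its score is then at least $Y+\frac{b-1}{w}Y$. We are done unless
$$X>\frac{b-1}{w}Y, \tag{11}$$
which we now assume. In particular, some set avoids $t$.

Apply the induction hypothesis to the sets avoiding $t$. This gives an expanding sequence of some length $c$ and mean weight $\bar x\le v^\star$, with $X\le N_c^w\bar x$. Append $W^\star$, whose element $t$ is new. The resulting score is
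$$S=N_{c+1}^w\,\frac{c\bar x+v^\star}{c+1},\qquad\text{where}\quad N_{c+1}^w=\frac{w+c}{c}N_c^w.$$

*Case 1: $b\ge c+1$.* Using $v^\star\ge\bar x$ and then (11),
$$S\ge N_{c+1}^w\bar x\ge X+\frac wcX\ge X+\frac{b-1}{c}Y\ge X+Y.$$

*Case 2: $b\le c$.* Pascal's rule gives
$$N_{c+1}^w=N_b^w+\sum_{j=b+1}^{c+1}N_j^{w-1}\ge N_b^{w-1}\Big(\frac{w+b-1}{w}+c+1-b\Big). \tag{12}$$
Consequently,
$$\begin{aligned}(c+1)(S-X)&\overset{(a)}\ge(w-1)X+N_{c+1}^wv^\star\\
&\overset{(b)}\ge Y\Big(\frac{(w-1)(b-1)}{w}+\frac{w+b-1}{w}+c+1-b\Big)\\
&=(c+1)Y.\end{aligned}$$
Here $(a)$ uses $cN_{c+1}^w\bar x\ge(w+c)X$, and $(b)$ uses (10)–(12) and $v^\star\ge\bar y$. Thus $S\ge X+Y$ in both cases. ∎

## Appendix C: Converse parts of Theorems 1–3

Let $(\lambda,\rho)\in\mathcal R(\alpha,h)$. Proposition 2 gives $\lambda\ge1/\tau$ and a polymatroid $g$ satisfying (5). We use the following consequence of the definition of $\varphi_h$, which also holds for $h=0$:
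$$\varphi_h(u)<1\ \Longrightarrow\ u\ge1-h\,\varphi_h(u). \tag{13}$$

### A. Theorem 1

Let $w\triangleq T-\tau+1$, so that $N_\tau^w=\binom Tw$ and $p_s=N_s^w/N_\tau^w$. Give each $w$-subset $W$ of $\mathcal T$ the weight
$$v(W)\triangleq1-\varphi_h\big(u_g(\mathcal T\setminus W)\big)\in[0,1].$$
By (5), the total weight is at least $(1-\alpha)N_\tau^w>0$.

Apply Lemma 1 to the sets of positive weight, obtaining $W_1,\dots,W_s$ with mean weight $\bar v$. Their union has at least $w+s-1$ elements, so $s\le\tau$. By (9),
$$\bar v\ge(1-\alpha)/p_s.$$
Since $\bar v\le1$, this gives $p_s\ge1-\alpha$.

Let $\mathcal Z_i\triangleq\mathcal T\setminus W_i$ and choose $t_i\in W_i\setminus\bigcup_{j<i}W_j$. Then $t_i\notin\mathcal Z_i$ and $\{t_{i+1},\dots,t_s\}\subseteq\mathcal Z_i$. We obtain
$$\begin{aligned}s\,d_s&\le s(1-h+h\bar v)\\
&\overset{(a)}\le\sum_{i=1}^su_g(\mathcal Z_i)\\
&\overset{(b)}\le\sum_{i=1}^s\big[g(\mathcal Z_i\cup\{t_i\})-g(\mathcal Z_i)\big]\\
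&\overset{(c)}\le\sum_{i=1}^s\big[g(\{t_i,\dots,t_s\})-g(\{t_{i+1},\dots,t_s\})\big]\\
&=g(\{t_1,\dots,t_s\})\\
&\overset{(d)}\le\min(s\lambda,\,1+\rho).\end{aligned}$$
Here $(a)$ follows from (13), $(b)$ from $|\mathcal Z_i\cup\{t_i\}|=\tau$, and $(c)$ from submodularity. Step $(d)$ follows from (5), since $g$ is subadditive and non-decreasing. Together with $\lambda\ge1/\tau$ and $\rho\ge0$, this proves (2). ∎

### B. Theorem 2

By (5), some $\mathcal Z$ has $\varphi_h(u_g(\mathcal Z))\le\alpha<1$. By (13) and subadditivity,
$$1-\alpha h\le u_g(\mathcal Z)\le(\tau-z)\lambda.$$
Hence $\lambda\ge\lambda_0$.

Now consider an $(\alpha,h)$-private sequence of linear schemes. Write $M_{\mathcal Z}=AF+CR$, and let $L$ be the linear map that sends $f$ to the coset $Af+\operatorname{im}C$. Given $F$, the vector $M_{\mathcal Z}$ is uniform on $L(F)$. Thus $I(F;M_{\mathcal Z})=H(L(F))$ for every file distribution.

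Let $j\triangleq\max(1,\lceil hn\rceil)$. There is a $j$-dimensional subspace on which $L$ has rank $\min(j,\operatorname{rank}L)$. The uniform distribution on it is admissible in (1), so $\min(j,\operatorname{rank}L)\le\alpha_nj$. For large $n$ we have $\alpha_n<1$, and therefore $\operatorname{rank}L\le\alpha_nj$. For a file uniform on $\{0,1\}^n$, it follows that
$$H(F\mid M_{\mathcal Z})=n-\operatorname{rank}L\ge(1-\alpha h)n-o(n)\qquad\text{for every }\mathcal Z.$$

Keep the file uniform and fix $\mathcal B$. By Han's inequality [15, Sec. 17.6], the average of $H(M_{\mathcal Z})$ over $\mathcal Z\subset\mathcal B$ is at least $\frac z\tau H(M_{\mathcal B})$. Some $\mathcal Z\subset\mathcal B$ therefore satisfies
$$H(F\mid M_{\mathcal Z})\le H(M_{\mathcal B})-H(M_{\mathcal Z})\le\frac{\tau-z}{\tau}(n+\rho_n).$$
Hence $1+\rho\ge\tau(1-\alpha h)/(\tau-z)$. Since also $\rho\ge0$, we conclude that $\rho\ge\tau\lambda_0-1$. ∎

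### C. Theorem 3

Let $x_t\triangleq g([\![1,t]\!])-g([\![1,t-1]\!])$. Then $x\in[0,\lambda]^T$ and $x(\mathcal T)=g(\mathcal T)\le1+\rho$. Adding the elements of $\mathcal Z$ in increasing order and using submodularity gives $g(\mathcal Z)\ge x(\mathcal Z)$. Hence
$$u_g(\mathcal Z)=g(\mathcal T)-g(\mathcal Z)\le x(\mathcal T\setminus\mathcal Z).$$
Since $\varphi_h$ is non-increasing, (5) implies (3). ∎

## Appendix D: Achievability parts of Theorems 1–3

### A. Proof of Proposition 1

The scheme of Section IV has $\lambda_n=n\max_tx_t+O(1)$ and $\rho_n=n(D-1)+O(\sqrt n)$. It is linear when all $x_t$ are equal.

*Decodability:* Any $\tau$ servers know $\pi$ and hold at least $aD$ evaluations of $P$ at distinct points. They recover $P$, and hence $F$.

*Privacy:* Fix an admissible file distribution and a coalition $\mathcal Z$. Condition on $\pi=\sigma$ and let $u_\sigma\triangleq D-x(\sigma(\mathcal Z))$. The coalition holds $a(D-u_\sigma)$ evaluations.

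For each fixed file, interpolation shows that the evaluations of $P$ at any $a(D-1)$ or fewer points outside $\{\omega_1,\dots,\omega_a\}$ are jointly uniform. Such evaluations are therefore independent of $F$. After setting aside up to $a(D-1)$ of the coalition's evaluations, $a[1-u_\sigma]^+$ remain, each of $me$ bits. Thus
$$\begin{aligned}I(F;M_{\mathcal Z}\mid\pi=\sigma)&\le\min\big(H(F),\,[1-u_\sigma]^+(n+ae)\big)\\&\le(1+ae/n)\,\varphi_h(u_\sigma)\,H(F).\end{aligned}$$
The last step uses $n\le H(F)/h$ when $h>0$, and is immediate when $h=0$.

The permutation is independent of $F$, so $I(F;M_{\mathcal Z})\le I(F;M_{\mathcal Z}\mid\pi)$. The distribution of $\pi(\mathcal Z)$ converges to the uniform distribution on $z$-subsets, except in the equal-share case, where $u_\sigma$ does not depend on $\sigma(\mathcal Z)$. In both cases, (4) gives
$$I(F;M_{\mathcal Z})\le(\alpha+o(1))H(F),$$
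and the $o(1)$ term does not depend on the file distribution. ∎

### B. Choice of the allocations

*Theorem 1.* Fix $s$ with $p_s\ge1-\alpha$. Let $d\triangleq\max(d_s,1/\tau)\le1$ and $D\triangleq\max(1,sd)$. Then $sd\le D\le\tau d$ and $D-1=[sd_s-1]^+$.

Call $\tau-s$ of the coordinates *light*, and give each the value $(D-sd)/(\tau-s)\in[0,d]$. There are no light coordinates if $s=\tau$. Give every other coordinate the value $d$. The $\tau$ smallest coordinates sum to $D$, so $(x,D)$ is an allocation.

A fraction $p_s$ of the sets $\mathcal Z$ contain all light coordinates. These sets have $D-x(\mathcal Z)=d$, and $\varphi_h(d)\le1-(1-\alpha)/p_s$. The left side of (4) is therefore at most
$$(1-p_s)+p_s\Big(1-\frac{1-\alpha}{p_s}\Big)=\alpha.$$

*Theorem 2.* Take $x_t=\lambda_0$ for all $t$, and $D=\tau\lambda_0$. Then $D-x(\mathcal Z)\ge1-\alpha h$, and $\varphi_h(1-\alpha h)\le\alpha$. All $x_t$ are equal, so the scheme is linear.

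*Theorem 3.* Let $x$ satisfy (3). If $x(\mathcal T)<1$, increase its entries within $[0,\lambda]$ until $x(\mathcal T)=1$. This is possible because $\lambda\ge1/T$, and it preserves (3). With $D=x(\mathcal T)$, condition (4) is the second condition in (3). ∎

## Appendix E: Proofs of the corollaries

*Corollary 1.* For $h=0$, every $d_s$ equals $1$, so the least admissible $s$ gives the largest quadrant. Moreover, $s^\star=\tau$ exactly when $p_{\tau-1}=(\tau-1)/T<1-\alpha$. ∎

*Corollary 2.* Here $p_s=s/T$. For admissible $s$, we have $d_s\ge1-\alpha h\ge1/T$ and $sd_s\ge T(1-\alpha)\ge1$, so the corners in (2) are $(d_s,sd_s-1)$. The first coordinate strictly decreases in $s$ and the second strictly increases. Hence all corners are Pareto-optimal, and the midpoint of two consecutive corners lies in none of the quadrants. ∎

*Corollary 3.* Let $\xi\le1/w$ be the claimed limit. By Theorem 3, $1+\rho^\star$ is the least budget $x(\mathcal T)$ for which $x(W)\ge1$ holds for at least a fraction $1-\alpha$ of the $w$-subsets $W$.

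For the upper bound, fix $\epsilon>0$ and consider two allocations. The first gives the value $1$ to a fraction $1-\alpha^{1/w}+\epsilon$ of the coordinates. The second gives the value $1/w$ to a fraction $(1-\alpha)^{1/w}+\epsilon$ of them. Fractions are capped at one, and all other coordinates are zero. Both allocations are feasible for large $T$, so $\limsup\rho^\star/T\le\xi$.

For the lower bound, we use [14, Thm. 1.2]: if $X_1,\dots,X_w$ are i.i.d. and non-negative with mean at most $\mu\le1/w$, then
$$\Pr[X_1+\dots+X_w\ge1]\le\max\big(1-(1-\mu)^w,\,(w\mu)^w\big).$$
Suppose that $(1+\rho^\star)/T\le\mu$ for some fixed $\mu<\xi$ and infinitely many $T$. Sample $w$ entries of an optimal $x$ with replacement. Their sum is at least $1$ with probability at least $1-\alpha-w^2/T$. The bound above is a constant smaller than $1-\alpha$, which is a contradiction for large $T$. ∎
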